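# Multi-Item Lot-Sizing Problem with a Joint Minimum Order Quantity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider lot-sizing for any number of items, where the total order of each period must be zero or lie between a time-dependent minimum order quantity and a time-dependent capacity. The ordering cost is fixed plus linear in this total, and each item has its own linear holding and backlogging costs. Suppose that the holding and backlogging rates are constant over time, and that backlogging an item costs at least as much as holding it. We exhibit a fully polynomial time approximation scheme when backlogging is forbidden or, more generally, when the two rates rank the items in the same order. This scheme extends to time-dependent rates under a bounded-variation condition. Without a common ranking, we obtain a polynomial time approximation scheme when the ratios of backlogging to holding cost are within a constant factor of each other, and a quasi-polynomial one for arbitrary ratios. All schemes respect the order bounds exactly. We also show that the problem is NP-hard with two items and a constant minimum order quantity, and strongly NP-hard without the common ranking.

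## 1 Introduction

In lot-sizing, known demands over a finite horizon must be met at the least ordering and inventory cost. For a single item the problem is well understood. Wagner and Whitin (1958) solved the uncapacitated case, and Florian and Klein (1971) the case of constant capacity. General capacities make the problem NP-hard (Florian et al., 1980), but it has a fully polynomial time approximation scheme (FPTAS); see van Hoesel and Wagelmans (2001) and Chubanov et al. (2006).

A minimum order quantity (MOQ) forbids small positive orders. Our starting point is the manuscript *Single Item Lot-Sizing Problem with Minimum Order Quantity*, cited below as [SI]. It solves the single-item problem with constant MOQ and capacity in polynomial time. Faster algorithms for that case are due to Hellion et al. (2012) and Papadopoulos (2026). For time-dependent bounds, [SI] gives an FPTAS that allows backlogging. Its guarantee refers to an objective in which holding costs have been folded into unit prices, which adds a constant to the cost.

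A buyer usually obtains many items from one supplier, and the MOQ and the capacity then often apply to the whole shipment. The buyer must decide which items to order early in order to reach the minimum, and which to advance or delay when the shipment is full. The natural dynamic program has one state variable per item, and rounding these variables leaves exponentially many states.

We show that this dependence on the number of items can be avoided. Let the demands, MOQs, capacities and ordering costs depend arbitrarily on time. For time-independent holding and backlogging rates $h_i\le b_i$, we prove the following.

1. There is an FPTAS for any number of items if $h_i$ and $b_i$ rank the items in the same order (Theorem 1). This covers the model without backlogging and the model with a common ratio $b_i/h_i$.
2. There is a polynomial time approximation scheme (PTAS) if the rates are positive and finite and the ratios $b_i/h_i$ are within a constant factor of each other. For arbitrary rates there is a quasi-polynomial scheme (Theorem 2).
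3. Unless P = NP, the FPTAS cannot be replaced by an exact polynomial algorithm, even for two items and a constant MOQ, and the PTAS cannot be replaced by an FPTAS (Propositions 1 and 2).

The guarantees refer to the actual cost, with no added constant. Theorem 1 also allows time-dependent rates under a bounded-variation condition. In that form it contains the approximation result of [SI].

Several studies consider items that share a capacity and a set-up cost, without an MOQ. Anily et al. (2009) solve the constant-capacity problem when the holding costs rank the items in the same order in every period. They treat backlogging only without capacities. The closest earlier work is Even et al. (2008), whose dynamic program handles ranked holding costs and general capacities, without backlogging, when demands are polynomially bounded. Decomposing the horizon by item priority goes back to that work. We would expect cost rounding to turn their recursion into an FPTAS, and we do not count that special case as our contribution.

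For general holding costs without backlogging, Levi et al. (2008) prove strong NP-hardness and give a 2-approximation for constant capacity. Li (2017) gives a 10-approximation for general capacities. Federgruen et al. (2007) obtain $\epsilon$-optimal heuristics under uniform bounds on the data, and Paul and Williamson (2020) give an FPTAS for capacitated facility location with Monge costs. Anderson and Cheah (1993) and Constantino (1998) study a separate MOQ for each item, which is a different model. We know of no earlier approximation scheme for many items with a joint MOQ, or with general capacities and item-dependent backlogging costs.

Section 2 states the model and proves the hardness results. Section 3 describes the structure of optimal plans. Section 4 develops the FPTAS, and Section 5 removes the common ranking.

## 2 Problem Description and Complexity

There are $N$ items and $T$ periods. Item $i$ has demand $d_{it}$ in period $t$. We write $d_i(s,t)=\sum_{r=s}^t d_{ir}$, and $D\ge1$ for the total demand. A *plan* orders a nonnegative integer amount $x_{it}$ of item $i$ in period $t$. The total order $X_t=\sum_i x_{it}$ costs $c_t(X_t)$, where

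$$
c_t(X)=\begin{cases}0&\text{if } X=0,\\ S_t+p_tX&\text{if } X>0\text{ and }L_t\le X\le U_t,\\ \infty&\text{otherwise.}\end{cases}
$$

Here $L_t$ is the MOQ and $U_t\ge L_t$ is the capacity. An inventory level $I$ costs $g_{it}(I)=h_{it}\max\{I,0\}+b_{it}\max\{-I,0\}$. The problem is

$$
\begin{aligned}
z^*=\min\ &\sum_{t=1}^T c_t(X_t)+\sum_{i=1}^N\sum_{t=1}^T g_{it}(I_{it})\\
&I_{it}=I_{i,t-1}+x_{it}-d_{it},\qquad I_{i0}=0 .
\end{aligned}
$$

The data are nonnegative integers written in binary, except that $U_t$ and $b_{it}$ may be infinite. We use $0\cdot\infty=0$, so $b_{it}=\infty$ forbids backlogging. Stock or backlog left at the end is charged through $g_{iT}$. We assume $z^*<\infty$.

Fractional orders would not change $z^*$. Once the order periods are fixed, the problem is a minimum cost flow problem with integer data.

We use the following assumptions.

**Assumption A1.** *$h_{1t}\ge h_{2t}\ge\dots\ge h_{Nt}$ for every $t$.*

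**Assumption A2.** *An integer $\rho\ge1$ is given such that, for all periods $s$ and $t$,*

$$
h_{Ns}\le\rho\min\{h_{it},b_{it}\}\ \text{ for all } i,\qquad b_{is}\le\rho\, b_{it}\ \text{ for all } i<N .
$$

**Assumption A3.** *$b_{1t}\ge b_{2t}\ge\dots\ge b_{Nt}$ for every $t$.*

The rates are *stationary* if $h_{it}=h_i$ and $b_{it}=b_i$. Stationary rates with $h_i\le b_i$ satisfy A1 after sorting, and A2 with $\rho=1$.

We first show that the polynomial case of [SI] with a constant MOQ does not extend to two items.

**Proposition 1.** *The problem is NP-hard with two items, a constant MOQ, stationary holding costs, no capacities, no ordering costs and no backlogging.*

*Proof.* Let $a_1,\dots,a_n$ be positive integers with sum $A$, where $n$ is even. It is NP-complete to decide whether $n/2$ of them sum to $A/2$ (Garey and Johnson, 1979). Put $T=2n+2$, $h_1=h=2T+1$ and $h_2=1$. The MOQ is $L=2ThA$. Define the integers

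$$
e_j=L-2Ta_j,\qquad f_j=\frac{(2n+3-2j)e_j-L}{2T},\qquad E=\frac12\sum_j e_j .
$$

Then $L-L/h\le e_j<L$ and $L-e_j\le f_j\le L/2$. Item 1 has demand $2L-e_j-f_j\in[L/2,L]$ in period $2j-1$, demand $f_j$ in period $2j$, and demand $L$ in period $2n+1$. The only demand of item 2 is $E$, in period $2n+1$.

An optimal plan carries no unit of item 1 into an order period. Otherwise we could order that unit there, and put a unit of item 2 in its former place. This saves at least $h$ and costs at most $T$. Similarly, no unit of item 1 is left at the end.

Every odd period $t$ has an order. Otherwise at least $L/2$ units of item 1 are carried into $t$. Replace the last $L/2$ units of item 1 ordered before $t$ by item 2, and order $L/2$ units of each item in $t$. This saves at least $hL/2$ and costs at most $TL<hL/2$.

Let $J$ be the set of $j\le n$ for which period $2j$ has an order. If $j\notin J$, period $2j-1$ orders $2L-e_j\ge L$ units of item 1, at holding cost $hf_j$. If $j\in J$, the MOQ forces $e_j+f_j-L$ units of item 2 into period $2j-1$ and $L-f_j$ units into period $2j$. Holding them through period $2n$ costs

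$$
(2n+2-2j)e_j-(L-f_j)=hf_j-e_j .
$$

Any further units of item 2 are best ordered in period $2n+1$. Writing $e(J)=\sum_{j\in J}e_j$, the least cost for a given $J$ is

$$
h\sum_jf_j-e(J)+2\max\{e(J)-E,0\}=h\sum_jf_j-E+|e(J)-E| .
$$

Since $L>TA$, we have $e(J)=E$ exactly when $|J|=n/2$ and $\sum_{j\in J}a_j=A/2$. □

Without A3 there is no FPTAS unless P = NP.

**Proposition 2.** *The problem is strongly NP-hard for stationary rates with $0<h_i\le b_i\le2h_i$.*

*Proof.* We reduce from vertex cover. Number the vertices $1,\dots,n$ and the $m\ge1$ edges $n+1,\dots,W$, where $W=n+m$. Put $F=4Wm$, $\Lambda=(n+1)F$ and $T=12\Lambda W-1$. All MOQs are zero.

Vertex $\mu$ owns period $2\Lambda\mu$, which has fixed cost $F$, unit price $\Lambda\mu(2W+\mu)$ and capacity $2m$. Edge $\nu$ owns period $T+1-2\Lambda\nu$, which has no fixed cost, unit price $\Lambda\nu(2W+\nu)$ and capacity 1. All other periods have capacity 0.

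For each edge $\nu$ and each of its endpoints $\mu$, there is an item with holding rate $W+\mu$ and backlogging rate $W+\nu$. Define

$$
\Phi(r)=(W+\mu)r-\Lambda\mu^2,\qquad \Psi(r)=(W+\nu)(T+1-r)-\Lambda\nu^2 .
$$

The item has one unit of demand, in the first period $r$ with $\Phi(r)\ge\Psi(r)$. Evaluating both functions at $2\Lambda W$ and $9\Lambda W$ shows that $2\Lambda W<r\le9\Lambda W$. So $r$ lies after all vertex periods and before all edge periods. Also $0\le\Phi(r)-\Psi(r)<4W$.

Including the unit price, serving this demand from vertex $\mu'$ costs $\Phi(r)+\Lambda(\mu'-\mu)^2$. Serving it from edge $\nu'$ costs $\Psi(r)+\Lambda(\nu'-\nu)^2$, and never serving it costs $\Psi(r)+\Lambda\nu^2$. Let $Z$ be the sum of $\Psi(r)$ over all items, and let $k\le n$.

Suppose there is a vertex cover of size $k$. For each edge, serve one item from its covering vertex and the other from the edge. The cost is less than $Z+(k+1)F$.

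Conversely, a plan of cost less than $Z+(k+1)F\le Z+\Lambda$ serves every item from its own vertex or its own edge, and uses at most $k$ vertex periods. Each edge period serves at most one item, so these vertices form a cover. All numbers are polynomially bounded. □

Finally, A2 cannot simply be dropped.

**Proposition 3.** *Without A2, it is NP-hard to decide whether $z^*=0$, even for one item.*

*Proof.* Take a subset sum instance $a_1,\dots,a_T$ with target $E\le\sum_t a_t$. Let $L_t=U_t=a_t$, place demand $E$ in period $T$, and forbid backlogging. The holding rate is 1 in period $T$, and all other costs are zero. Then $z^*=0$ exactly when some subset sums to $E$. □

## 3 Structure of Optimal Plans

Assumptions A1 and A2 hold throughout Sections 3 and 4. Put

$$
H_t=\sum_{s=t}^Th_{Ns},\qquad H=H_1,\qquad \beta_i=\sum_{s=1}^Tb_{is}.
$$

By A2, for every period $t$,

$$
H\le\rho T\min\{h_{it},b_{it}\}\ \text{ for all } i,\qquad \beta_i\le\rho T\,b_{it}\ \text{ for } i<N. \tag{1}
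$$

### 3.1 Pricing the MOQ

An order that is too small can be filled up with item $N$. This leads to the cost function

$$
\bar c_t(X)=\min_{X'\ge X}\{c_t(X')+H_t(X'-X)\}.
$$

We have $\bar c_t(0)=0$ and $\bar c_t(X)=\infty$ for $X>U_t$. For $0<X\le U_t$, it equals the convex function $S_t+p_t\max\{X,L_t\}+H_t\max\{L_t-X,0\}$. The definition gives

$$
\bar c_t(X')\le\bar c_t(X)+H_t(X-X')\qquad\text{for }0\le X'\le X. \tag{2}
$$

The *relaxed problem* has $\bar c_t$ in place of $c_t$.

**Claim 1.** *The relaxed problem has optimal value $z^*$. Any plan can be converted in polynomial time into a plan whose original cost is at most the relaxed cost of the given plan.*

*Proof.* Raise each $X_t$ to the minimizing $X'$ by adding units of item $N$. Each added unit increases the inventory cost by at most $H_t$. This proves the second statement. The first follows because $\bar c_t\le c_t$. □

From now on we work with the relaxed problem.

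### 3.2 Nested Production Sequences

Among the optimal plans, fix one that minimizes $\sum_i(N+1-i)\sum_t|I_{it}|$, and call it *canonical*. The *level* $\lambda(t)$ of period $t$ is the largest $k$ with $x_{kt}>0$ in this plan. We put $\lambda(t)=1$ if $X_t=0$, and $\lambda(0)=\lambda(T+1)=N+1$.

**Claim 2.** *The canonical plan has the following properties, where $1\le t\le T$.*

(a) *$I_{iT}\le0$ for every $i$.*

(b) *If $i<\lambda(t)$, then $I_{i,t-1}\le0$.*

(c) *If $i<k=\lambda(t)$ and $b_{is}\ge b_{ks}$ for all $s$, then $I_{it}\ge0$.*

*Proof.* For each violation we give a change that does not increase the cost and strictly decreases the tie-breaking sum.

(a) Suppose $I_{iT}>0$, and let $s$ be the last period that orders $i$. The inventory of $i$ is positive from $s$ on. Removing one unit from that order saves at least $H_s$ by A1, and costs at most $H_s$ by (2).

(b) Let $k=\lambda(t)$ and suppose $I_{i,t-1}>0$. Let $s$ be the last period before $t$ that orders $i$. Then $I_{ir}>0$ for $s\le r<t$. Move one unit of $i$ from $s$ to $t$, and one unit of $k$ from $t$ to $s$. The totals do not change. In each period $r\in[s,t-1]$, the cost changes by at most $h_{kr}-h_{ir}\le0$, and the tie-breaking sum by at most $i-k<0$.

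(c) Suppose $I_{it}<0$. Let $s$ be the first period after $t$ that orders $i$, or $T+1$ if there is none. Then $I_{ir}<0$ for $t\le r<s$. Replace one unit of $k$ by $i$ in period $t$. If $s\le T$, also replace one unit of $i$ by $k$ in period $s$. In each period $r\in[t,s-1]$, the cost changes by at most $b_{kr}-b_{ir}\le0$, and the tie-breaking sum by at most $i-k<0$. □

By (a), the canonical plan satisfies $X_t\le D$ and $\sum_i|I_{it}|\le D$. In particular, $z^*$ has an easily computed upper bound with polynomially many bits.

Call $(u,v)$ a *$k$-sequence* if $u<v$ are consecutive among the periods of level greater than $k$. The 0-sequences are the pairs $(t,t+1)$, and the only $N$-sequence is $(0,T+1)$. The periods of level $k$ cut each $k$-sequence into $(k-1)$-sequences. A period $t$ of level $k$ orders

$$
X_t=x_{kt}+\sum_{i<k}d_{it}+\sum_{i<k}I_{it}+\sum_{i<k}(-I_{i,t-1}). \tag{3}
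$$

We say that item $i$ *crosses* $t$ if $i<\lambda(t)$ and $I_{it}<0$. Under A3, no item crosses any period. All terms of (3) are then nonnegative, so period $t$ needs only one number from each neighboring $(k-1)$-sequence. These are the total stock sent to the right and the total backlog cleared on the left.

Without A3 we must count crossings. Item $i$ is *dormant* in $t$ if $\beta_i<\beta_j$ for every item $j$ ordered in periods $1,\dots,t$. A dormant item has not yet been ordered, so its inventory is known. The *width* of the canonical plan is the maximum, over $t$, of the number of items that cross $t$ and are not dormant in $t$.

## 4 Fully Polynomial Approximation Scheme

We give an algorithm whose running time is exponential only in the width. As in van Hoesel and Wagelmans (2001) and [SI], its tables are indexed by a rounded budget. Rounding some state variables geometrically while keeping one exact is also a standard device (Woeginger, 2000).

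Two features of our problem need more. First, each $k$-sequence passes on two quantities, and both enter hard capacity constraints. We round the backlog and pay for the error by leaving a small fraction of the late units unserved. Second, with an MOQ a smaller stock requirement is not always better. We therefore store all attainable values. Allowing a little waste makes each stored set a union of few intervals.

### 4.1 Preliminaries

Let $1/\epsilon\ge2$ be an integer, and let $B\ge1$ be a trial upper bound on $z^*$. Put

$$
K=\frac{\epsilon B}{40NT},\qquad \eta=\frac{\epsilon}{6\rho NT},\qquad M=\min\Big\{D,\frac{\rho TB}{H}\Big\},
$$

$$
\delta=\min\Big\{D,\Big\lfloor\frac KH\Big\rfloor\Big\},\qquad \delta_i=\min\Big\{D,\Big\lfloor\frac K{H+\beta_i}\Big\rfloor\Big\}.
$$

Division by zero gives $\infty$, and division by $\infty$ gives zero. If $z^*\le B$, then (1) implies $|I_{it}|\le M$ in the canonical plan. All intervals in this section are intervals of integers. To enforce $I_{i0}=0$, we define $g_{i0}(0)=0$ and $g_{i0}(I)=\infty$ for $I\neq0$.

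The *$\eta$-grid* starts at 0, and the point after $r$ is $\lfloor(1+\eta)r\rfloor+1$. For an integer $R\ge0$, let $\langle R\rangle$ be the largest grid point not exceeding $R$. Then $\langle R\rangle\le R\le(1+\eta)\langle R\rangle$. The grid has $O(\eta^{-1}\log(2D))$ points in $[0,D]$.

Crossings are recorded as follows. A *pin* for item $i$ in period $t$ is a triple $(A,A',e)$, consisting of two intervals and an integer $e\ge0$, such that

$$
|y'-y+d_{it}-e|\le2\delta_i\qquad\text{for all }y\in A,\ y'\in A'. \tag{4}
$$

A plan *respects* the pin if $I_{i,t-1}\in A$, $I_{it}\in A'$ and $x_{it}\ge e$.

A *node* is a period together with at most one pin per item. Periods $0$ and $T+1$ have one node each, without pins. In comparisons and subscripts, a node stands for its period. For a node $u$, let $f_k(u)$ be the sum over $i<k$ of the value $e$ if $i$ is pinned at $u$, and of $d_{iu}$ otherwise.

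A set $V$ of nodes *covers* the canonical plan if it contains, for every $t$, a node that pins all items crossing $t$ and whose pins are all respected. Under A3, one node per period suffices and pins can be ignored.

### 4.2 Dynamic Programming Algorithm

Fix a node set $V$. We compute two tables whose entries are sets of integers. Their indices are nodes of $V$, grid points $r,r'\le D$, and budgets $n\in[0,2B/K]$, measured in units of $K$.

- $P_k(u,v;r,n)$ contains the possible amounts of stock that a $k$-sequence $(u,v)$ draws from $u$, when it leaves rounded backlog $r$ to $v$.
- $Y_k(m,v;r',r,n)$ contains the possible values of $I_{k,m-1}$ after a $k$-sequence has been planned backward from $v$ to $m$. Here $r'$ is the amount reserved in $m$ for the backlog of items $i<k$.

The tables are the smallest sets that satisfy the following rules.

**Base.** If $v=u+1$, then $P_0(u,v;0,0)=[0,\delta]$.

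**Start.** If $k$ is not pinned at $v$, then

$$
Y_k(v,v;r',r,0)=\{y\le0:\langle r'-y\rangle=r\}.
$$

If $k$ has the pin $(A,A',e)$ at $v$, then $Y_k(v,v;r,r,0)=A$.

The remaining two rules begin with a *link*. This is a choice of nodes $u<m\le v$, of elements

$$
y\in Y_k(m,v;r'',r,n_1),\qquad q\in P_{k-1}(u,m;r'',n_2),
$$

and of a budget $n_3$ with

$$
\sum_{t=u}^{m-1}g_{kt}\big(y+d_k(t+1,m-1)\big)\le n_3K. \tag{5}
$$

The link sets $I_{kt}=y+d_k(t+1,m-1)$ for $u\le t<m$. We write $y'=I_{ku}$ and $n=n_1+n_2+n_3$.

**Close.** If $k$ is not pinned at $u$ and $0\le y'\le M$, then $q+y'\in P_k(u,v;r,n)$. If $k$ has the pin $(A,A',e)$ at $u$ and $y'\in A'$, then $q\in P_k(u,v;r,n)$.

**Order.** Let $u\ge1$. Choose a grid point $r'$, integers $x\ge0$ and $\omega\in[0,\delta]$, and a budget $n_4$, such that

$$
\sigma=x+r'+q+f_k(u)\le D\qquad\text{and}\qquad\bar c_u(\sigma)\le n_4K .
$$

Then $y'+d_{ku}-x+\omega$ belongs to $Y_k(u,v;r',r,n+n_4)$, provided that it lies in $[-M,M]$.

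**Claim 3.** *The tables, and a derivation of any of their elements, can be computed in time polynomial in the input size, $|V|$, $\rho$ and $1/\epsilon$.*

*Proof.* The number of entries is polynomial. We store each entry as the list of its maximal intervals. Note that $M/(\delta+1)\le\rho TB/K=40\rho NT^2/\epsilon$.

Each entry of $P_k$ is a union of translates of entries of $P_{k-1}$. By induction it is a union of translates of $[0,\delta]$, and it lies in $[0,kM+\delta]$. An entry produced by Start is one interval. Because $\omega$ is chosen freely, every other entry of $Y_k$ is the intersection of $[-M,M]$ with a union of translates of $[0,\delta]$. Hence every entry has $O(\rho N^2T^2/\epsilon)$ maximal intervals.

Now fix all indices in a rule. The values $y$ satisfying (5) form an interval, since the left side is convex and piecewise linear. The admissible values of $\sigma$ form at most two intervals. No constraint couples $y$ with $(q,x)$, apart from the final restriction to $[-M,M]$. The output is therefore obtained from the input lists by a constant number of set sums, reflections and intersections with intervals.

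We process $k$ in increasing order. For each $v$, we compute $Y_k(m,v;\cdot)$ by decreasing $m$, and then $P_k(\cdot,v;\cdot)$. A derivation is recovered by tracing the interval operations backward. □

A derivation of an element of $P_N(0,T+1;r,n)$ is called *complete, with budget $n$*. We record its form.

A derivation for $P_k(u,v;\cdot)$, $k\ge1$, consists of a Start at $v$, Orders at zero or more intermediate nodes, and a Close at $u$. Each gap between these nodes carries a derivation for $P_{k-1}$. Base applies only to adjacent periods. In a complete derivation, each period $t\in[1,T]$ therefore has exactly one Order, say for item $k(t)$. It also has one Start and one Close for each item $i<k(t)$, all at the same node. The links define every $I_{it}$ exactly once.

Let $F_t$ be the set of unpinned items $i<k(t)$. They satisfy $I_{i,t-1}\le0\le I_{it}$. Put $R_t=-\sum_{i\in F_t}I_{i,t-1}$, and let $\sigma_t,q_t,r_t$ be the values of $\sigma,q,r'$ in the Order at $t$. Base and Close give

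$$
q_t=\omega'_t+\sum_{i\in F_t}I_{it}\qquad\text{for some }\omega'_t\in[0,\delta]. \tag{6}
$$

By Start, $r_t$ is obtained by adding the terms of $R_t$ one at a time and rounding down to the grid after each addition. Hence $r_t\le R_t\le(1+\eta)^Nr_t$, and

$$
0\le R_t-r_t\le N\eta R_t. \tag{7}
$$

**Claim 4.** *If $z^*\le B$ and $V$ covers the canonical plan, there is a complete derivation whose budget $n$ satisfies $nK\le(1+\epsilon/6)z^*+5NTK$.*

*Proof.* Follow the $k$-sequences of the canonical plan, using the covering nodes. Use the actual inventories in all links. In a period $t$ of level $k$, apply Order with $x=x_{kt}$. Take $\omega=\omega'_t=0$ throughout, and let the grid indices be the rounded running sums described above.

The Start conditions hold by Claim 2(a) and (b), or because the pin is respected. The Close conditions hold because unpinned items do not cross and pins are respected. All inventories lie in $[-M,M]$. By (3) and (6),

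$$
\sigma_t=X_t-(R_t-r_t)-\sum_{i<\lambda(t),\ i\text{ pinned}}(x_{it}-e_{it}),
$$

where $e_{it}$ is the value in the pin. Each difference $x_{it}-e_{it}$ lies in $[0,2\delta_i]$. Thus $0\le\sigma_t\le X_t\le D$, and (2) and (7) give

$$
\bar c_t(\sigma_t)\le\bar c_t(X_t)+N\eta HR_t+2NK .
$$

By (1), $\sum_tHR_t\le\rho Tz^*$. So the costs charged by the derivation total at most $(1+\epsilon/6)z^*+2NTK$.

There are at most $N(T+1)$ links and $T$ Orders. Rounding each of their costs up to a multiple of $K$ adds at most $3NTK$. The resulting budget is below $2B/K$, as the tables require. □

**Claim 5.** *A complete derivation with budget $n$ yields, in polynomial time, a plan of relaxed cost at most $(1+\epsilon/6)nK+4NTK$.*

*Proof.* Define

$$
x_{it}=\begin{cases}
I_{it}-I_{i,t-1}+d_{it}&\text{if } i\in F_t,\\
e_{it}&\text{if } i<k(t)\text{ is pinned},\\
\text{the value }x\text{ in the Order at }t&\text{if } i=k(t),\\
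0&\text{if } i>k(t).
\end{cases}
$$

These numbers are nonnegative. The balance equations hold up to errors:

$$
I_{it}=I_{i,t-1}+x_{it}-d_{it}+E_{it}.
$$

Here $E_{it}\in[-\delta,0]$ for $i=k(t)$. For pinned $i<k(t)$, (4) gives $|E_{it}|\le2\delta_i$. All other errors are zero. Moreover,

$$
\sum_t\bar c_t(\sigma_t)+\sum_{i,t}g_{it}(I_{it})\le nK,\qquad \sum_ix_{it}=\sigma_t+(R_t-r_t)-\omega'_t .
$$

We repair the plan in two steps.

*Step 1.* For $i\in F_t$, the order $x_{it}$ contains $-I_{i,t-1}$ units that clear backlog. Of these $R_t$ units, cancel the $R_t-r_t$ with the smallest rates $b_{i,t-1}$.

Cancelling a unit of item $i$ lowers its inventory by one from period $t$ on. Since $i<N$, this costs at most $\beta_i\le\rho Tb_{i,t-1}$. By (7), the cancellations in $t$ cost at most $\rho TN\eta=\epsilon/6$ times the backlogging cost that the derivation charges in period $t-1$. Over all periods this is at most $(\epsilon/6)nK$.

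Also set each positive $E_{it}$ to zero and lower the inventories from $t$ on accordingly. This costs at most $2\delta_i\beta_i\le2K$ for each such pin. The total order in period $t$ is now $\sigma_t-\omega'_t$.

*Step 2.* The remaining errors are nonpositive and represent discarded units. View the inventories of an item as a flow on the path $1,\dots,T+1$. Orders are sources, demands and discards are sinks, and vertex $T+1$ balances the flow. Decompose this flow into unit paths that follow its direction, and delete those that end in a discard.

Every inventory moves toward zero or stays unchanged, so its cost does not increase. The balance equations now hold exactly. The orders fall by at most the number of discarded units.

The final totals satisfy $X_t\le\sigma_t$. The sum $\sum_t(\sigma_t-X_t)$ is at most $2T\delta$, plus $2\delta_i$ for each pin with a negative error. By (2), the ordering cost exceeds $\sum_t\bar c_t(\sigma_t)$ by at most $2TK$, plus $2K$ for each such pin. There are at most $NT$ pins in all, and the bound follows. □

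### 4.3 The Approximation Scheme

Let $w$ be an upper bound on the width. We first construct a covering node set.

For $i<N$, cut the nonpositive integers into consecutive *cells* of $\delta_i+1$ elements, and keep the $2\rho TB/K+1$ cells nearest to zero. For cells $A,A'$ and a period $t$, put $e_0=\min A'-\max A+d_{it}$. For $y\in A$ and $y'\in A'$, the value $y'-y+d_{it}$ lies in $[e_0,e_0+2\delta_i]$. So if $e_0+2\delta_i\ge0$, the triple $(A,A',\max\{e_0,0\})$ satisfies (4). We call it a *cell pin*.

The nodes of period $t$ are formed as follows. Choose an initial segment of the items in a fixed order of nondecreasing $\beta_i$, and give each item in it the pin

$$
\big(\{-d_i(1,t-1)\},\ \{-d_i(1,t)\},\ 0\big).
$$

Then give cell pins to at most $w$ further items. The resulting set $V$ has $(\rho NT/\epsilon)^{O(w+1)}$ nodes. The scheme is the following.

**Step 1.** Carry out Steps 2 and 3 for $B=1,2,4,\dots$, until $B$ exceeds the upper bound on $z^*$ from Section 3.2. Include that last value of $B$.

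**Step 2.** Construct $V$ and compute the tables.

**Step 3.** If a complete derivation exists, take one with the least budget and convert it into a plan by Claims 5 and 1.

**Step 4.** Return the cheapest plan found.

**Proposition 4.** *Under A1 and A2, if the canonical plan has width at most $w$, the scheme returns a plan of cost at most $(1+\epsilon)z^*$. Its running time is $(\rho NT/\epsilon)^{O(w+1)}$ times a polynomial in the input size.*

*Proof.* The running time follows from Claim 3. Consider the least power of two $B\ge\max\{z^*,1\}$. We show that $V$ covers the canonical plan.

The items dormant in $t$ form one of the initial segments, and their pins are respected. Let $i$ be any other item crossing $t$. Then $i<N$, and both $I_{i,t-1}$ and $I_{it}$ are nonpositive. A backlog of item $i$ in period $s$ is at most $\min\{D,B/b_{is}\}$. By (1),

$$
\delta_i+1>\min\{D,\ K/(2\rho Tb_{is})\}.
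$$

Both inventories therefore lie in cells that were kept. For these cells we have $x_{it}\in[e_0,e_0+2\delta_i]$ and $x_{it}\ge0$. Hence the cell pin exists and is respected.

By Claims 4 and 5, the plan found costs at most

$$
(1+\epsilon/6)^2z^*+10NTK\le(1+\epsilon/2)z^*+\epsilon B/4 .
$$

If $z^*\ge1$, then $B\le2z^*$ and we are done. If $z^*=0$, the cost is an integer smaller than 1, hence zero. □

**Theorem 1.** *Under A1, A2 and A3, a plan of cost at most $(1+\epsilon)z^*$ can be found in time polynomial in the input size, $\rho$ and $1/\epsilon$, for any number of items. For a fixed number of items, A3 is not needed.*

*Proof.* Under A3 the width is zero by Claim 2(c). In every case it is less than $N$. Apply Proposition 4. □

Theorem 1 gives an FPTAS whenever $\rho$ is polynomially bounded. In each of the following cases its assumptions hold with $\rho=1$.

- Holding costs are stationary and backlogging is forbidden.
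- The rates are stationary, satisfy $h_i\le b_i$, and rank the items in the same order.
- There are no MOQs and no backlogging, and the time-dependent holding costs satisfy A1. Here we append an item with no demand, zero holding cost and no backlogging.
- There is one item with zero holding cost and arbitrary backlogging costs. This is the model of Section 4 of [SI].

## 5 Backlogging Costs in Arbitrary Order

We now drop A3 and consider stationary rates. We show that a small change in the instance makes the width small.

We use the following description of inventory costs. Match the ordered units of an item with its demand units. Charge a matched pair $h_i$ for each period it is early, or $b_i$ for each period it is late. Charge unmatched units until the end of the horizon. The inventory cost is at most the total charge, with equality for the first-in-first-out matching. In particular, items with identical rates can be merged, and a plan for the merged item can be split again at no extra cost.

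To *round* an instance, we round every finite rate down to the $\epsilon$-grid, merge items with identical rates, and sort by holding rate. This loses a factor of at most $1+\epsilon$ and preserves $h_i\le b_i$. For $a>0$ and $\theta\ge1$, at most $1+\log_{1+\epsilon}\theta$ grid points lie between $a$ and $\theta a$.

**Theorem 2.** *Let the rates be stationary with $h_i\le b_i\le\infty$. A plan of cost at most $(1+\epsilon)z^*$ can be found in time $(NT/\epsilon)^{O(w)}$ times a polynomial in the input size, where $w$ is as follows.*

(a) *If all rates are positive and finite and $b_i/h_i\le\gamma\,b_j/h_j$ for all $i,j$, then $w=\epsilon^{-2}\log^2(2\gamma)$.*

(b) *In general, $w=\epsilon^{-2}\log^2(NT/\epsilon)$.*

*Proof.* It suffices to obtain the ratio $1+O(\epsilon)$.

(a) Round the instance. The ratios $b_i/h_i$ are now within a factor $4\gamma$ of each other. Suppose that $i$ crosses $t$, and let $k=\lambda(t)$. Then $h_i\ge h_k$, and Claim 2(c) gives $b_i<b_k$. Both factors on the left of

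$$
\frac{h_i}{h_k}\cdot\frac{b_k}{b_i}\le4\gamma
$$

are at least 1, so each is at most $4\gamma$. Hence at most $(1+\log_{1+\epsilon}4\gamma)^2$ items cross $t$. Apply Proposition 4.

(b) By trying 0 and the powers of two, we may assume that we know $B_0$ with $z^*\le B_0\le2z^*$. Put $\kappa=NT^2/\epsilon$. Split each item with $\kappa h_i<b_i<\infty$ into two items:

- The first has demands $\min\{d_{it},\lfloor B_0/b_i\rfloor\}$, holding rate $\lfloor b_i/\kappa\rfloor\ge h_i$ and backlogging rate $b_i$.
- The second has the remaining demands and holding rate $h_i$, and cannot be backlogged.

No rate has decreased. So adding the two parts turns any plan for the new instance into a plan for the old one of no greater cost.

Conversely, take an optimal plan for the old instance with its first-in-first-out matching. At most $\lfloor B_0/b_i\rfloor$ units of any demand $d_{it}$ are late or unserved. We can therefore assign all such units to the first item. We assign unmatched ordered units to the second. The first item has at most $TB_0/b_i$ demand units, and each incurs an extra holding cost of at most $Tb_i/\kappa$. The optimum thus rises by at most $NT^2B_0/\kappa\le2\epsilon z^*$.

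Round the new instance. Every item with finite $b_i$ now has $h_i=0$ or $b_i/(4\kappa)\le h_i\le b_i$. So each finite backlogging rate belongs to at most $2+\log_{1+\epsilon}4\kappa$ items.

It remains to bound the number of backlogging rates among crossing items. In the canonical plan of the rounded instance, let $i$ cross $t$ without being dormant, and let $k=\lambda(t)$. Among the items ordered in periods $1,\dots,t$, let $j$ have the least backlogging rate, and let $s\le t$ be a period that orders it. Put $\mu=\max\{b_j,h_k\}$, which depends only on $t$. We claim that

$$
\mu\le b_i\le3T\mu. \tag{8}
$$

The lower bound holds because $i$ is not dormant and $b_i\ge h_i\ge h_k$. Also $b_i$ is finite, since $I_{it}<0$. The upper bound is clear if $j=i$. Otherwise, change the plan as follows.

1. Replace one unit of $j$ by $k$ in period $s$.
2. Replace one unit of $k$ by $i$ in period $t$.
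3. Remove one unit from the first order of $i$ after $t$, if there is one.

All orders stay nonnegative, also when $j=k$ or $s=t$. Item $i$ saves at least $b_i$. Losing a unit of $j$ costs at most $Tb_j$, and advancing a unit of $k$ costs at most $Th_k$. Only the third change alters a total, and by (2) this costs at most $H\le Th_k$. Optimality gives $b_i\le Tb_j+2Th_k$, which proves (8).

The width is therefore at most

$$
(1+\log_{1+\epsilon}3T)(2+\log_{1+\epsilon}4\kappa)=O\big(\epsilon^{-2}\log^2(NT/\epsilon)\big),
$$

and Proposition 4 completes the proof. □

## 6 Conclusion

We have studied lot-sizing for many items under a joint MOQ and a joint capacity. For stationary rates with $h_i\le b_i$, the problem has an FPTAS under a common ranking, a PTAS when the ratios $b_i/h_i$ are within a constant factor of each other, and a quasi-polynomial scheme in general. All three come from one dynamic program over nested production sequences. We have not tried to optimize its degree, which is large. Two questions remain open: whether all stationary rates admit a PTAS, and whether the bound on the variation of backlogging rates in A2 can be removed.

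## References

[SI] *Single Item Lot-Sizing Problem with Minimum Order Quantity.* Manuscript.

Anderson, E. J. and Cheah, B. S. (1993). Capacitated lot-sizing with minimum batch sizes and setup times. *International Journal of Production Economics*, 30–31:137–152.

Anily, S., Tzur, M., and Wolsey, L. A. (2009). Multi-item lot-sizing with joint set-up costs. *Mathematical Programming*, 119:79–94.

Chubanov, S., Kovalyov, M. Y., and Pesch, E. (2006). An FPTAS for a single-item capacitated economic lot-sizing problem with monotone cost structure. *Mathematical Programming*, 106:453–466.

Constantino, M. (1998). Lower bounds in lot-sizing models: A polyhedral study. *Mathematics of Operations Research*, 23:101–118.

Even, G., Levi, R., Rawitz, D., Schieber, B., Shahar, S., and Sviridenko, M. (2008). Algorithms for capacitated rectangle stabbing and lot sizing with joint set-up costs. *ACM Transactions on Algorithms*, 4(3).

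Federgruen, A., Meissner, J., and Tzur, M. (2007). Progressive interval heuristics for multi-item capacitated lot-sizing problems. *Operations Research*, 55:490–502.

Florian, M. and Klein, M. (1971). Deterministic production planning with concave costs and capacity constraints. *Management Science*, 18:12–20.

Florian, M., Lenstra, J. K., and Rinnooy Kan, A. H. G. (1980). Deterministic production planning: Algorithms and complexity. *Management Science*, 26:669–679.

Garey, M. R. and Johnson, D. S. (1979). *Computers and Intractability.* Freeman.

Hellion, B., Mangione, F., and Penz, B. (2012). A polynomial time algorithm to solve the single-item capacitated lot sizing problem with minimum order quantities and concave costs. *European Journal of Operational Research*, 222:10–16.

Levi, R., Lodi, A., and Sviridenko, M. (2008). Approximation algorithms for the capacitated multi-item lot-sizing problem via flow-cover inequalities. *Mathematics of Operations Research*, 33:461–474.

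Li, S. (2017). Constant approximation algorithm for non-uniform capacitated multi-item lot-sizing via strong covering inequalities. *Proceedings of SODA 2017.* arXiv:1610.02056.

Papadopoulos, K. (2026). Monge matrix searching for lot sizing with piecewise-concave production costs. arXiv:2610.03277.

Paul, A. and Williamson, D. P. (2020). Easy capacitated facility location problems, with connections to lot-sizing. arXiv:2001.02727.

van Hoesel, C. P. M. and Wagelmans, A. P. M. (2001). Fully polynomial approximation schemes for single-item capacitated economic lot-sizing problems. *Mathematics of Operations Research*, 26:339–357.

Wagner, H. M. and Whitin, T. M. (1958). Dynamic version of the economic lot size model. *Management Science*, 5:89–96.

Woeginger, G. J. (2000). When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)? *INFORMS Journal on Computing*, 12:57–74.
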